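# Irrepresentability on the Sample: Sharp Limits of Fixed-Design FDR Control for Partially Linear Structure Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel knockoff methods for additive and partially linear models assume that no component can be represented by functions of the other variables. On a finite sample of continuous variables such a representation always exists, and we ask how rough it must be. Take $n$ observations of $d$ independent uniform variables, with $\log n\ll d\ll n$. We prove that an independent additive signal of standard deviation $\rho$, subject to a sup-norm condition, can be interpolated with every second derivative of $L^2$ norm at most $(8+o(1))\rho n^2d^{-5/2}$, and that the constant 8 is sharp.

For this design, the result determines what can be discovered when the false discovery rate (FDR) must be controlled conditionally on the design, over all components of roughness at most $R$. Suppose that $o(d)$ variables are nonlinear, that their nonlinear parts exceed $n^{-2/5}\log^3n$, and that the response has bounded sub-Gaussian norm. Then the threshold for recovering them at level $q$ is reached when their weakest fraction $q$ has joint norm $Rd^{5/2}/(8n^2)$. For many equal signals and $d\gg n^{3/4}$, we also find the exact optimal power. In part of this range a valid procedure, which takes exponential time, recovers every nonlinear variable although no single variable can be tested.

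## Introduction

Partially linear models (PLM) describe some effects by slopes and others by smooth curves. When the division is unknown, one starts from the additive model

$$y_i=\sum_{j=1}^d g_j(x_{ij})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, and lets the data decide which $g_j$ are nonlinear. The Linear And Nonlinear Discoverer (LAND) of Zhang, Cheng, and Liu (2011) does this with a penalty in the second-order Sobolev space.

Knockoffs attach an FDR guarantee to a selection. The original filter (Barber and Candès 2015) and its group version (Dai and Barber 2016) are valid conditionally on the design, in linear models with fewer parameters than observations. Model-X knockoffs (Candès et al. 2018) allow any dimension, but average over a design of known distribution. Dai, Lyu, and Li (2023) applied them to additive models, and Wang et al. (2025) combined them with LAND to obtain KI-LAND.

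The last two works assume an *irrepresentable condition*: no component equals a sum of functions of the other variables. This is a property of the population. On a sample with distinct coordinates it always fails, because a cubic spline in any one variable interpolates any vector. Only the roughness of that spline separates the false explanation from the true one. How much roughness is needed when many variables share the work?

Existing analyses treat neighboring questions. Concurvity theory describes when the components of a fitted additive model are not unique (Buja, Hastie, and Tibshirani 1989). Sharp selection thresholds are known in white noise and sequence models (Butucea and Stepanova 2017; Abraham, Castillo, and Roquain 2024), where one component cannot imitate another. The closest work is that of Armstrong, Kolesár, and Kwon (2020). They obtain fixed-design confidence intervals and optimal rates for one linear coefficient under a norm bound on many controls. Here every component is both a hypothesis and an infinite-dimensional control, and we seek sharp constants for the FDR.

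Our contributions are as follows. All asymptotic statements concern independent uniform variables with $\log n\ll d\ll n$.

i) *The cost of representation.* The smallest eigenvalue of the additive kernel matrix has order $d^4/n^3$. The least roughness needed to interpolate an independent signal that is not too spiky has the sharp constant 8.

ii) *Sharp limits for fixed-design structure discovery.* Given bounds on the roughness and the noise, we construct a procedure with finite-sample FDR control for every design. Under sparsity, minimum signal and tail conditions it attains the recovery threshold. For many equal signals and $d\gg n^{3/4}$ it also attains the optimal power. It can recover signals that are polynomially too weak for fixed-design $p$-values or knockoff signs.

## Methodology

### Problem Setup

The design is $\mathbf X\in[0,1]^{n\times d}$, with columns $X_j$, and $[d]=\{1,\dots,d\}$. Functions act on columns entrywise, and $g(\mathbf X)=\sum_jg_j(X_j)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_2$ for the norm of $L^2[0,1]$.

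Let $\mathcal H$ be the second-order Sobolev space on $[0,1]$, and call $J(f)=\|f''\|_2$ the *roughness* of $f$. The space $\mathcal H$ is the direct sum of the affine functions and $\mathcal H_1=\{f\in\mathcal H:\int f=\int f'=0\}$. With norm $J$, the space $\mathcal H_1$ has the reproducing kernel (Wahba 1990)

$$K(x,x')=k_2(x)k_2(x')+\sum_{\ell\ge1}\frac{2\cos 2\pi\ell(x-x')}{(2\pi\ell)^4},\tag{2}$$

where $k_2(x)=\{(x-\frac12)^2-\frac1{12}\}/2$. Put $\mathbf K_k=(K(x_{ik},x_{i'k}))_{i,i'}$ and

$$|u|_k=(u^\top\mathbf K_ku)^{1/2}=\sup\{u^\top f(X_k):f\in\mathcal H_1,\ J(f)\le1\}.$$

Fix $R,\sigma>0$. The parameter space $\mathcal G_R$ consists of all $g=(g_1,\dots,g_d)$ with $\max_jJ(g_j)\le R$. Slopes and intercepts are unrestricted. Let $h_j$ be $g_j$ minus its $L^2$ projection on the affine functions, and define

$$\rho_j=\|h_j\|_2,\qquad \rho_T^2=\sum_{j\in T}\rho_j^2,\qquad \mathcal I_N=\{j:\rho_j>0\},\qquad s=|\mathcal I_N|.$$

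A possibly randomized selection $\hat{\mathcal I}$ has false discovery proportion $\mathrm{FDP}=|\hat{\mathcal I}\setminus\mathcal I_N|/(|\hat{\mathcal I}|\vee1)$. We call it *valid at level* $q\in(0,1)$ if

$$\mathbb E_g[\mathrm{FDP}\mid\mathbf X]\le q\quad\text{for every }\mathbf X\text{ and every }g\in\mathcal G_R.\tag{3}$$

For a random design, $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$ and $\mathrm{Power}=\mathbb E|\hat{\mathcal I}\cap\mathcal I_N|/s$ also average over $\mathbf X$.

### Representation Cost

The cost of representing $v\in\mathbb R^n$ by the variables in $A\subset[d]$ is

$$\mathcal C_A(v)=\inf\Big\{\max_{k\in A}J(g_k):\ \sum_{k\in A}g_k(X_k)=v\Big\},\qquad \mathcal C=\mathcal C_{[d]}.$$

It is a convex function of $v$. The natural scales of the problem will be

$$\kappa=\frac{d^4}{64n^4},\qquad \rho_*=R\sqrt{d\kappa}=\frac{R\,d^{5/2}}{8n^2}.$$

### Model Setup

The first $n_1=\lfloor n/\log n\rfloor$ observations give a pilot estimate. Divide $[0,1]$ into $L=\lceil n^{1/5}\rceil$ equal bins. Let $(e_\ell)$ be an orthonormal basis of the piecewise affine functions that are orthogonal to $1$ and $x$. Set

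$$\hat h_j=\sum_\ell\Big(\frac1{n_1}\sum_{i\le n_1}y_ie_\ell(x_{ij})\Big)e_\ell,\qquad \hat S=\{j:\|\hat h_j\|_2>n^{-2/5}\log^{5/2}n\}.\tag{4}$$

The remaining observations test whether all components in a set $T\subset[d]$ are affine. In these tests, all vectors are restricted to those observations. Let $A=[d]\setminus T$ and $v_T=\sum_{j\in T\cap\hat S}\hat h_j(X_j)$. For a tuning constant $\delta\in(0,1/4]$, put $\lambda=\delta^5n\kappa$ and solve the smoothing spline ANOVA problem

$$Q_T=\min\Big\{\|v_T-g(\mathbf X)\|^2+\lambda\sum_{k\in A}J(g_k)^2:\ g_j\text{ affine for }j\in T\Big\}.\tag{5}$$

Let $r_T$ be its residual vector. We reject $T$ if

$$r_T^\top y>R\sqrt{|A|\lambda Q_T}+\sigma\|r_T\|\sqrt{2\log(n/q)}.\tag{6}$$

Comparing a penalized residual with its worst-case bias is the principle of bias-aware inference (Donoho 1994; Armstrong, Kolesár, and Kwon 2020).

### Certified Structure Discoverer

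The Certified Structure Discoverer (CSD) bounds the FDP by its largest value over the sets that were not rejected, following Genovese and Wasserman (2006) and Goeman and Solari (2011).

To attain the optimal power, it may also pad $\hat S$ with $e=\min\{\lceil\gamma|\hat S|\rceil,\,d-|\hat S|\}$ random variables, where $\gamma\ge0$. Finner and Roters (2001) observed that extra rejections can dilute the FDP. If $T$ were the set of affine components, the padded set would have expected FDP

$$b(T)=\frac1{|\hat S|+e}\Big(|T\cap\hat S|+e\,\frac{|T\setminus\hat S|}{d-|\hat S|}\Big),\tag{7}$$

with $0/0=0$. Exact recovery will use $\gamma=0$.

### Algorithm

**Algorithm 1: CSD procedure**

**Input:** the data, $R$, $\sigma$, the level $q$, and the constants $\delta,\gamma$. **Output:** $\hat{\mathcal I}$.

1. Compute $\hat h_j$ and $\hat S$ by (4).
2. Let $\mathcal U=\hat S$ if $\gamma=0$, and $\mathcal U=[d]$ otherwise.
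3. Test every $T\subset\mathcal U$ by (6).
4. Let $\hat b$ be the largest $b(T)$ among the sets not rejected. The empty set is never rejected.
5. Draw a uniformly random set $E$ of $e$ variables outside $\hat S$.
6. Independently, output $\hat S\cup E$ with probability $\min\{1,(q-q/n)/\hat b\}$, read as 1 if $\hat b=0$. Otherwise output $\emptyset$.

Step 3 needs $2^{|\mathcal U|}$ fits. The purpose of CSD is to locate the statistical limit, and we make no claim of computational efficiency.

## Theoretical Analysis

We first compute the representation cost, then establish FDR control and study power. The proofs are in the Appendix. Limits are taken as $n\to\infty$, and $d$ and $g$ may depend on $n$. "With high probability" means with probability tending to one.

### Irrepresentability Analysis

**Assumption 1 (Independent design).** *The $x_{ij}$ are independent and uniform on $[0,1]$, and independent of the noise. Moreover $d/\log n\to\infty$ and $d/n\to0$.*

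**Theorem 1 (Minimal eigenvalue and uniform cost).** *Suppose Assumption 1 holds. There are absolute constants $c,C>0$ such that, with high probability,*

$$c\frac{d^4}{n^3}\le\lambda_{\min}\Big(\sum_{k=1}^d\mathbf K_k\Big)\le C\frac{d^4}{n^3},\qquad \mathcal C(v)\le C\frac{n^{3/2}}{d^{5/2}}\|v\|\quad\text{for all }v\in\mathbb R^n.$$

An *additive vector* has entries $v_i=\sum_jf_j(z_{ij})$. Here the $f_j$ are finitely many bounded functions with integral zero, and the $z_{ij}$ are independent and uniform on $[0,1]$. Its parameters are $\rho^2=\sum_j\|f_j\|_2^2$ and $B^2=\sum_j\|f_j\|_\infty^2$.

**Theorem 2 (Sharp representation cost).** *Suppose Assumption 1 holds. Let $v$ be an additive vector, independent of $\mathbf X$, with $\rho>0$ and $B^2=o(\rho^2n/d)$. Then*

$$\mathcal C(v)=(8+o_P(1))\,\frac{\rho\,n^2}{d^{5/2}}.$$

**Remark 1.** To first order, the cost does not depend on the shape of the signal, which may be linear or nonlinear. Once $d$ is a large multiple of $n^{4/5}$, unrelated variables of bounded roughness reproduce a fixed bounded signal exactly on the sample. This happens although the population irrepresentable condition holds.

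### FDR Analysis

**Theorem 3 (FDR control of CSD).** *For all $n\ge3$, $d\ge1$, $\delta\in(0,1/4]$ and $\gamma\ge0$, CSD is valid at level $q$ in the sense of (3).*

**Remark 2.** No condition on the design is needed. The proof allows any pilot computed from the first $n_1$ observations, including LAND.

### Power Analysis

**Assumption 2 (Sparsity).** *The true $g$ lies in $\mathcal G_R$, and $1\le s=o(d)$.*

**Assumption 3 (Minimum signal and tails).** *We have $\min_{j\in\mathcal I_N}\rho_j\ge n^{-2/5}\log^3n$, and the sub-Gaussian norm of $y_1$ is bounded uniformly in $n$.*

**Remark 3.** Up to logarithms, the signal condition has the rate assumed for KI-LAND at smoothness two. Assumption 3 is used only to show that the limits below are attained.

For $a\in(0,1]$, let $\rho_{(a)}^2$ be the sum of the $\lceil as\rceil$ smallest values $\rho_j^2$ with $j\in\mathcal I_N$.

**Theorem 4 (Recovery threshold).** *Suppose Assumptions 1 and 2 hold.*

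*i) Suppose also that Assumption 3 holds and that $\liminf\rho_{(a)}/\rho_*>1$ for some fixed $a\in(0,q)$. Then CSD with $\gamma=0$ and sufficiently small fixed $\delta$ has $\mathbb P(\hat{\mathcal I}=\mathcal I_N)\to1$.*

*ii) If $\limsup\rho_{(a)}/\rho_*<1$ for some fixed $a\in(q,1]$, then every procedure valid at level $q$ has*
$$\mathrm{FDR}+1-\mathrm{Power}\ge a-q-o(1).$$

**Theorem 5 (Optimal power).** *Suppose Assumptions 1–3 hold, $s\to\infty$ and $d/n^{3/4}\to\infty$. Let $\rho_j=\rho$ for all $j\in\mathcal I_N$, with $s\rho^2/\rho_*^2\to\nu\in(0,\infty)$. Then every procedure valid at level $q$ has*

$$\limsup\mathrm{Power}\le\min\big\{1,\ q\big(1+\max\{\nu,\nu^{1/5}\}\big)\big\}.$$

*For CSD with $\gamma=1/\max\{\nu,\nu^{1/5}\}$, the value of $\liminf\mathrm{Power}$ tends to this bound as $\delta\downarrow0$.*

**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

*i) Let $\limsup\max_j\rho_j/\rho_*<1$. Suppose a procedure selects $j$ only on an event whose conditional probability is at most $p$, for every design and every $g\in\mathcal G_R$ with $g_j$ affine. Then $\mathrm{Power}\le p+o(1)$.*

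*ii) If $\operatorname{Var}(y_1)=O(1)$ and $d/n^{4/5}\to\infty$, then every procedure valid at level $q$ has $\mathrm{Power}\le q+o(1)$.*

**Remark 4.** Part i) applies with $p=q$ to the Benjamini–Hochberg procedure run on fixed-design $p$-values. It applies with $p=1/2$ to any knockoff filter whose null statistics are symmetric given the design. Such methods cannot reach full power when all signals are below $\rho_*$ by a fixed factor. For many equal signals, CSD needs only about $\rho_*/\sqrt{qs}$.

**Remark 5.** Under Assumptions 1–3 the pilot itself recovers $\mathcal I_N$ with high probability, on both sides of the threshold (Lemma 4). The obstacle is the guarantee (3), which must also hold for dense models. Roquain and Verzelen (2022) found a related conflict when the null distribution is unknown. Our bounds do not restrict guarantees that average over the design, such as model-X guarantees.

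## An Example

Take $q=0.2$, $d=\lfloor n^{4/5}\rfloor$ and $s=\lfloor n^{3/4}\rfloor$, with independent uniform variables. Let $g_j(x)=\sqrt2\rho\cos2\pi x$ for $j\le s$, and $g_j=0$ otherwise, where $s\rho^2=\nu\rho_*^2$. All three assumptions hold for large $n$. Theorems 4 and 5 give the following limits.

| $\nu$ | $1/32$ | $1$ | $2$ | $4$ | $>5$ |
|---|---|---|---|---|---|
| Optimal power | 0.3 | 0.4 | 0.6 | 1 | 1 |
| Exact recovery by a valid procedure | no | no | no | no | yes |

Each signal has order $n^{-3/8}$, whereas $\rho_*\to R/8$. Thus, even for $\nu>5$, the power of the individual fixed-design tests is asymptotically at most their level.

## Conclusion

We have measured how far the irrepresentable condition survives on a sample. For independent uniform variables, the answer is the single scale $Rd^{5/2}/(8n^2)$. Individual fixed-design tests must compare one signal with this scale, while FDR control can use the joint norm of a fraction $q$ of the signals. Dependent designs and efficient computation remain open.

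## Appendix: Proofs

The constants $c,C>0$ may change from line to line.

### Proof of Theorem 1

We use Theorem 3.5 of Cai, Han, and Zhang (2022). Let $Z$ have $n$ rows and independent centered entries bounded by $b$. Suppose the variances sum to at most $\sigma_R^2$ in each row and $\sigma_C^2$ in each column. Then

$$\mathbb E\|ZZ^\top-\mathbb EZZ^\top\|\le C\big(\sigma_R\sigma_C+\sigma_C^2+b\sigma_R\sqrt{\log n}+b^2\log n\big).\tag{8}$$

Fix a smooth $\psi$ with compact support in $(0,1)$, odd about $1/2$, with $\|\psi\|_2=1$. Let $\theta$ be a small absolute constant and $N=\lceil n/(\theta d)\rceil$. Let $Z_k$ be the $n\times N$ matrix with entries $\psi(Nx_{ik}-l)$, $0\le l<N$. Write $Z_T=[Z_k]_{k\in T}$ and $Z=Z_{[d]}$.

Condition on which of the $N$ equal bins contains each $x_{ik}$. By Chernoff's bound, every bin of every variable holds at most $2\theta d$ points, except with probability $dNe^{-\theta d/3}\to0$. The relative positions within the bins remain independent and uniform. So the entries of $Z$ are independent and centered, with variance 0 or 1, and $\mathbb EZ_TZ_T^\top=|T|I$. For large $n$, (8) gives

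$$\mathbb E\big\|Z_TZ_T^\top-|T|I\big\|\le C\sqrt\theta\,d\quad\text{for every }T.$$

For small $\theta$, the median of $\min_{\|u\|=1}\|Z^\top u\|$ is therefore at least $\sqrt{3d/4}$. When $|T|=\lfloor\theta d\rfloor$, the median of $\|Z_T\|$ is at most $\sqrt d/4$.

Both quantities are $\|\psi'\|_\infty$-Lipschitz in the relative positions, and a uniform variable is a Lipschitz image of a Gaussian one. By Gaussian concentration, each of the inequalities

$$ZZ^\top\succeq \tfrac d2I,\qquad \|Z_T\|^2\le \tfrac d4$$

fails with probability at most $2e^{-cd}$, where $c$ does not depend on $\theta$. There are at most $(e/\theta)^{\theta d}$ such sets $T$. For small $\theta$, all these inequalities hold together with high probability.

Now let $\|u\|=1$. The $\lfloor\theta d\rfloor$ largest values of $\|Z_k^\top u\|^2$ sum to at most $d/4$. The others are each at most $1/(2\theta)$, and they sum to at least $d/4$. Hence $\sum_k\|Z_k^\top u\|\ge\sqrt{2\theta}\,d/4$.

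The function $\sum_la_l\psi(N\cdot-l)$ lies in $\mathcal H_1$ and has roughness $N^{3/2}J(\psi)\|a\|$. Thus $|u|_k\ge cN^{-3/2}\|Z_k^\top u\|$, and

$$\sum_k|u|_k\ge c\,d^{5/2}n^{-3/2}\|u\|\quad\text{for all }u.\tag{9}$$

The left side is the support function of the compact convex set $\{g(\mathbf X):g_k\in\mathcal H_1,\ J(g_k)\le1\}$. This set therefore contains the ball of radius $cd^{5/2}n^{-3/2}$, which proves the bound on $\mathcal C$. Applying Cauchy–Schwarz to (9) gives the lower bound on $\lambda_{\min}$.

For the upper bound, put $m=n/d$. In (2), the term $k_2$ and the frequencies $\ell\le m/8$ contribute rank at most $d+n/4\le n/2$ to $\sum_k\mathbf K_k$. The remaining terms have trace at most $Cndm^{-3}$. Restricting to the null space of the first part gives $\lambda_{\min}\le Cdm^{-3}$. ∎

### Two Lemmas on Quadratic Forms

**Lemma 1.** *Let $v$ be an additive vector with parameters $\rho,B$, and let $0\preceq M\preceq I$ be deterministic. For $\rho_0\ge\rho$ and $\eta\in(0,1)$,*

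$$\mathbb P\big(|v^\top Mv-\rho^2\operatorname{tr}M|>\eta n\rho_0^2\big)\le C\exp(-c\eta^2n\rho_0^2/B^2).$$

*Proof.* The quantity $\|M^{1/2}v\|$ is a convex $B$-Lipschitz function of the independent variables $f_j(z_{ij})/\|f_j\|_\infty\in[-1,1]$. By Talagrand (1996), it deviates from its median by more than $Bu$ with probability at most $4e^{-u^2/16}$. Its median is then within $CB$ of its root mean square $\rho\sqrt{\operatorname{tr}M}$. A deviation of at most $\eta\rho_0\sqrt n/3$ from this last value changes the square by at most $\eta n\rho_0^2$. ∎

For weights $w\in[0,\infty)^d$, define

$$F_w(v)=\inf_g\Big\{\frac1n\|v-g(\mathbf X)\|^2+\kappa\sum_kw_kJ(g_k)^2\Big\}.$$

For positive weights, the ridge formula gives $F_w(v)=v^\top M_wv/n$, where

$$M_w=\lim_{\zeta\to\infty}\Big(I+\sum_k\frac{\mathbf K_k}{n\kappa w_k}+\zeta(\mathbf 1\mathbf 1^\top+\mathbf X\mathbf X^\top)\Big)^{-1}.$$

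Put $t(w)=\mathbb E\operatorname{tr}M_w/n$.

**Lemma 2.** *Suppose Assumption 1 holds, and fix $w_0>0$. Uniformly over $w$ with $\min_kw_k\ge w_0$,*

$$1-t(w)=\frac1d\sum_k\Big(\frac{t(w)}{w_k}\Big)^{1/4}+o(1).\tag{10}$$

*Moreover, $\mathbb P(|\operatorname{tr}M_w-nt(w)|>\eta n)\le2e^{-c\eta^2n}$ for every $\eta>0$.*

The central step is the standard leave-one-out proof of the Marchenko–Pastur equation. See Bai and Zhou (2008), and Bryson, Vershynin, and Zhao (2021) for independent blocks. We give the argument because we need uniformity in $w$.

*Proof.* Replacing one row of $\mathbf X$ changes $M_w$ by a matrix of rank at most 2 and norm at most 1. The bounded differences inequality gives the last claim.

*Truncation.* Put $m=n/d$ and fix $\eta\in(0,1/2)$. Let $\phi_i\in\mathbb R^p$ list $\sqrt2\cos2\pi\ell x_{ik}$ and $\sqrt2\sin2\pi\ell x_{ik}$ for all $k$ and all $\eta m<\ell\le m/\eta$. Thus $p\le2n/\eta$. Let $\Phi$ have rows $\phi_i^\top$, and let $D$ be diagonal with the corresponding entries

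$$D_{k\ell}=\kappa w_k(2\pi\ell)^4=\tfrac14\pi^4w_k(\ell/m)^4\ge w_0\eta^4.$$

Put $M'=(I+\Phi D^{-1}\Phi^\top/n)^{-1}$. For positive semidefinite $U,V$,

$$0\le\operatorname{tr}(I+U)^{-1}-\operatorname{tr}(I+U+V)^{-1}\le\min\{\operatorname{rank}V,\operatorname{tr}V\}.$$

The omitted affine, quadratic and low-frequency terms have rank at most $2d+1+2\eta n$. The omitted high frequencies have trace $\sum_k\sum_{\ell>m/\eta}2/D_{k\ell}\le C\eta^3n/w_0$. Hence

$$|\operatorname{tr}M_w-\operatorname{tr}M'|/n\le C_{w_0}\eta+o(1).\tag{11}$$

*Leave-one-out step.* The vector $\phi_i$ consists of $d$ independent, centered, isotropic blocks, each of squared length $p/d$. Separating the diagonal and off-diagonal blocks of a deterministic matrix $U$ gives

$$\mathbb E\big(\phi_i^\top U\phi_i-\operatorname{tr}U\big)^2\le\|U\|^2(p^2/d+2p)=o(n^2)\|U\|^2.\tag{12}$$

Let $S=\Phi^\top\Phi/n$ and $G=(S+D)^{-1}$, and let $G_i$ be $G$ with the term $\phi_i\phi_i^\top/n$ removed from $S$. These inverses have norm at most $(w_0\eta^4)^{-1}$, and $G-G_i$ has rank one. The Woodbury identity gives

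$$M'_{ii}=(1+\phi_i^\top G_i\phi_i/n)^{-1},\qquad G\phi_i=M'_{ii}G_i\phi_i,\qquad n-\operatorname{tr}M'=p-\operatorname{tr}(GD).$$

The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}G_i)=O(n)$. By (12), $M'_{ii}-\tau\to0$ in mean square, where $\tau=(1+\mathbb E\operatorname{tr}G_1/n)^{-1}$.

Put $U=(\tau I+D)^{-1}D$, so that $\|U\|\le1$. The resolvent identity yields

$$\operatorname{tr}(GD)-\operatorname{tr}U=\tau\operatorname{tr}(GU)-\frac1n\sum_iM'_{ii}\,\phi_i^\top UG_i\phi_i.$$

By (12), the right side has expectation $o(n)$. Therefore

$$1-\tau=\frac1d\sum_k\frac2m\sum_{\eta m<\ell\le m/\eta}\frac{\tau}{\tau+D_{k\ell}}+o(1).$$

*Integration.* As a function of $u=\ell/m$, the summand is decreasing and at most $\min\{1,(w_0u^4)^{-1}\}$. Up to an error $C_{w_0}\eta+o(1)$, the $k$th Riemann sum is therefore

$$2\int_0^\infty\frac{\tau\,du}{\tau+\pi^4w_ku^4/4}=\Big(\frac\tau{w_k}\Big)^{1/4},$$

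because $\int_0^\infty(1+u^4)^{-1}du=\pi/(2\sqrt2)$. By (11), $|\tau-t(w)|\le C_{w_0}\eta+o(1)$. All bounds are uniform in $w$, so letting $\eta\downarrow0$ proves (10). ∎

We record two consequences. Let $\bar w$ be the mean weight. Jensen's inequality in (10) gives

$$t(w)\le(1+o(1))\bar w.\tag{13}$$

If all weights equal $\omega\in[w_0,1)$, then $t(w)$ is within $o(1)$ of the root in $[0,1]$ of $t=\omega(1-t)^4$. This root is at most $\omega$, so

$$t(w)\ge\omega(1-\omega)^4-o(1).\tag{14}$$

### Proof of Theorem 2

Put $R_0=\rho/\sqrt{d\kappa}=8\rho n^2d^{-5/2}$.

*Lower bound.* Take all weights equal to a fixed $\omega\in(0,1)$. Exact representations are admissible in $F_w$, so $F_w(v)\le\kappa\omega d\,\mathcal C(v)^2$. Lemmas 1 and 2, together with (14), give

$$\mathcal C(v)^2\ge R_0^2\{(1-\omega)^4-o_P(1)\}.$$

Now let $\omega\downarrow0$.

*Upper bound.* Let $\Delta$ be the infimum of $\|v-g(\mathbf X)\|^2/n$ subject to $\max_kJ(g_k)\le R_0$. We may restrict each $g_k$ to natural cubic splines with knots at $X_k$. This gives a finite-dimensional convex program in which $g=0$ is strictly feasible. Lagrange duality yields

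$$\Delta=\sup_{w\ge0}\{F_w(v)-\rho^2\bar w\}.$$

By Lemma 1, with high probability $F_w(v)\le\|v\|^2/n\le2\rho^2$ for all $w$. On this event only weights with $\bar w\le2$ matter.

Fix $\eta\in(0,1)$ and replace each $w_k$ by $w_k'=\eta(\lfloor w_k/\eta\rfloor+1)$. This does not decrease $F_w$, and it increases $\bar w$ by at most $\eta$. The positive integers $w_k'/\eta$ sum to at most $d(2/\eta+1)$, so there are at most $\{e(2/\eta+1)\}^d$ possible vectors $w'$.

Both $n$ and $n\rho^2/B^2$ are of larger order than $d$. A union bound in Lemmas 1 and 2 therefore shows that, with high probability,

$$F_{w'}(v)\le\rho^2\{t(w')+2\eta\}\quad\text{for all these }w'.$$

By (13), $\Delta\le(3\eta+o(1))\rho^2$. Since $\eta$ is arbitrary, $\Delta=o_P(\rho^2)$.

Finally, use Theorem 1 to represent the remaining residual exactly:

$$\mathcal C(v)\le R_0+Cn^{3/2}d^{-5/2}\sqrt{n\Delta}=(1+o_P(1))R_0.\qquad∎$$

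### Proof of Theorem 3

The normal equations of (5) show that $r_T$ is orthogonal to $\mathbf 1$ and to every $X_j$. They also show that the $\mathcal H_1$ part of the fit for $k\in A$ is $\lambda^{-1}\sum_i(r_T)_iK(x_{ik},\cdot)$. Hence

$$Q_T=r_T^\top v_T=\|r_T\|^2+\lambda^{-1}\sum_{k\in A}|r_T|_k^2.\tag{15}$$

For any $A'\subset A$ and $g\in\mathcal G_R$, it follows that

$$\Big|r_T^\top\sum_{k\in A'}g_k(X_k)\Big|\le R\sum_{k\in A'}|r_T|_k\le R\sqrt{|A'|\lambda Q_T}.\tag{16}$$

Condition on the design and the first $n_1$ responses. Then $T^*=\mathcal U\setminus\mathcal I_N$ and $r_{T^*}$ are fixed. By (16) and the Gaussian tail bound, $T^*$ is rejected with probability at most $q/n$.

If $T^*$ is not rejected, then $b(T^*)\le\hat b$. Averaged over $E$, the FDP of $\hat S\cup E$ equals $b(T^*)$. After Step 6 the expected FDP is thus at most $q-q/n$. Adding the two contributions proves (3). ∎

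### Imitating a Set of Signals

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Fix $\alpha\in(0,1]$ and $0<\beta<\alpha^{5/2}$. Let $T\subset\mathcal I_N$ satisfy $\rho_T\le\beta\rho_*$, and let $A\subset[d]\setminus\mathcal I_N$ have size $\lfloor\alpha(d-s)\rfloor$. With probability $1-o(1)$, there is $g'\in\mathcal G_R$ with $g'(\mathbf X)=g(\mathbf X)$ whose nonlinear variables lie in $(\mathcal I_N\setminus T)\cup A$. The $o(1)$ is uniform over deterministic choices of $T$ and $A$.*

*Proof.* The additive vector $v=\sum_{j\in T}h_j(X_j)$ is independent of the columns in $A$. Since $h_j$ is orthogonal to the affine functions, the Gagliardo–Nirenberg and Poincaré inequalities give

$$\|h_j\|_\infty\le C\rho_j^{3/4}R^{1/4}.\tag{17}$$

By Hölder's inequality,

$$B^2\le Cs^{1/4}\rho_*^{3/2}R^{1/2}\le C\rho_*^2\,\frac nd\Big(\frac sd\Big)^{1/4}=o(\rho_*^2n/d).$$

Let $\xi$ consist of independent fair signs multiplied by $(\beta^2\rho_*^2-\rho_T^2)^{1/2}$. Theorem 2, for the columns in $A$, applies to both $v+\xi$ and $v-\xi$ with $\rho=\beta\rho_*$. By convexity,

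$$\mathcal C_A(v)\le(1+o_P(1))\beta\alpha^{-5/2}R,$$

which is below $R$ with high probability.

Subtract $h_j$ from $g_j$ for $j\in T$, and add the representing functions to the affine components indexed by $A$. This defines $g'$. The argument applies to every sequence of pairs $(T,A)$, which gives uniformity. ∎

On the event of Lemma 3, $g$ and $g'$ give the same conditional law of the data. Applying (3) to $g'$ shows that every valid procedure satisfies, under the true $g$,

$$\mathbb E\,\frac{|\hat{\mathcal I}\cap T|+|\hat{\mathcal I}\setminus(\mathcal I_N\cup A)|}{|\hat{\mathcal I}|\vee1}\le q+o(1).\tag{18}$$

Suppose that the lemma applies to all $T\subset\mathcal I_N$ of size $\lceil fs\rceil$, where $f\in(0,1]$. Put $P=\mathbb P(\hat{\mathcal I}\ne\emptyset)$, so that $\mathrm{Power}\le P$. Averaging (18) over $T$ and $A$ gives

$$f(P-\mathrm{FDR})+(1-\alpha)\mathrm{FDR}\le q+o(1).\tag{19}$$

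### Power of the Pilot and the Tests

**Lemma 4.** *Suppose Assumptions 1–3 hold. With high probability $\hat S=\mathcal I_N$ and, uniformly in $j\in\mathcal I_N$,*

$$\|\hat h_j-h_j\|_2=o(\rho_j),\qquad \|\hat h_j\|_\infty+\|h_j\|_\infty=o(n^{1/10}\rho_j).$$

*Proof.* Let $\Pi$ be the $L^2$ projection on the piecewise affine functions. On one bin, the supremum of the absolute value of an affine function is at most twice its root mean square. Hence $\sum_\ell e_\ell(x)^2\le4L$ and $\|\Pi h_j\|_\infty\le2\|h_j\|_\infty$. The Poincaré inequality on each bin gives $\|h_j-\Pi h_j\|_2\le CRL^{-2}$. Independence of the variables gives $\mathbb E\hat h_j=\Pi h_j$.

Replace each $y_i$ by $y_i\mathbf 1\{|y_i|\le\log n\}$. With high probability this changes no observation, and it changes $\mathbb E\hat h_j$ by $o(1/n)$ in $L^2$. Each observation then contributes a function of norm at most $2\sqrt L\log n$ to the average (4). The bounded differences inequality and a union bound over $j$ give, with high probability,

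$$\max_j\|\hat h_j-\Pi h_j\|_2\le C\log n\sqrt{\frac{L\log n}{n_1}}\le Cn^{-2/5}\log^2n.$$

This proves the claims on $\hat S$ and on the $L^2$ error.

By (17) and Assumption 3, $\|h_j\|_\infty=o(n^{1/10}\rho_j)$. The same bound holds for $\hat h_j$, because $\|\hat h_j\|_\infty\le2\|h_j\|_\infty+2\sqrt L\,\|\hat h_j-\Pi h_j\|_2$. ∎

**Lemma 5.** *Suppose Assumptions 1–3 hold, and put $\alpha_T=\max\{1-|T|/d,\delta\}$. Let $\mathcal T$ be a nonempty deterministic family of subsets of $[d]$ such that*

$$\rho_T\ge(1+4\delta)\alpha_T^{5/2}\rho_*\quad\text{for all }T\in\mathcal T,\tag{20}$$

*and $\log(n|\mathcal T|)=o(n\min_{T\in\mathcal T}\rho_T^2)$. Then, with high probability, (6) rejects every $T\in\mathcal T$.*

*Proof.* Since $\delta^5\rho_*^2\le\rho_T^2\le\operatorname{Var}(y_1)=O(1)$, we have $d=O(n^{4/5})$. Condition on a pilot sample for which the conclusions of Lemma 4 hold. The second sample has size $(1-o(1))n$. Every estimate below holds with high probability, simultaneously for all $T\in\mathcal T$.

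*Trace.* Let $M_A$ be the residual operator of the fit with penalty $\lambda$ that uses only an intercept and the variables in $A=[d]\setminus T$. If $|A|\ge\delta d$, this is the operator of Lemma 2 for those columns, with constant weight $(1+o(1))\delta^5\alpha_T^{-4}\le\delta+o(1)$. By (14) and a union bound over at most $2^d$ sets,

$$\operatorname{tr}M_A\ge(1-o(1))\,n\delta^5\alpha_T^{-4}(1-\delta)^4.\tag{21}$$

If $|A|<\delta d$, enlarge $A$ to size $\lceil\delta d\rceil$. This can only decrease $M_A$, so (21) holds in this case too.

*The value $Q_T$.* Consider the span of $\sum_{j\in T\cap\mathcal I_N}\hat h_j(x_j)$ and the functions $x_j-\frac12$, $j\in T$. These generators are orthogonal in $L^2([0,1]^d)$. By Lemma 4, each unit element $f$ of the span gives an additive vector $f(\mathbf X)$ with $B^2=o(n^{1/5})$. This vector is independent of $M_A$.

In Lemma 1 the exponent $n/B^2$ is of larger order than $d$. We may therefore take a union bound over $T$ and over a $1/4$-net of the unit sphere, which has at most $9^{d+1}$ points. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on this net. Hence, on the whole span,

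$$f(\mathbf X)^\top M_Af(\mathbf X)=\|f\|_{L^2}^2\{\operatorname{tr}M_A+o(n)\}.$$

The value $Q_T$ is the minimum of this form when the first generator has coefficient one. By orthogonality, Lemma 4 and (21),

$$\sqrt{Q_T}\ge(1-o(1))(1-\delta)^2\,\delta^{5/2}\alpha_T^{-2}\sqrt n\,\rho_T.\tag{22}$$

*The test statistic.* Put $u_T=\sum_{j\in T\cap\mathcal I_N}(h_j-\hat h_j)(X_j)$. Up to affine terms,

$$y=v_T+u_T+\sum_{k\in\mathcal I_N\setminus T}h_k(X_k)+\varepsilon.$$

By (15), (16) and a Gaussian union bound,

$$r_T^\top y\ge Q_T-\sqrt{Q_T}\Big\{\|u_T\|+R\sqrt{s\lambda}+\sigma\sqrt{2\log(n|\mathcal T|)}\Big\}.$$

Each term in braces is $o(\sqrt n\rho_T)$. For the first, use Lemma 1 with $M=I$ and $\rho_0=\rho_T$, together with Lemma 4 and a union bound over $T$. The second equals $\rho_*\sqrt{\delta^5ns/d}$. The third is covered by the hypothesis.

By (20), the right side of (6), divided by $\sqrt{Q_T}$, is at most

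$$\rho_*\sqrt{\alpha_T\delta^5n}+o(\sqrt n\rho_T)\le\Big\{\frac{\delta^{5/2}\alpha_T^{-2}}{1+4\delta}+o(1)\Big\}\sqrt n\,\rho_T.$$

Since $(1-\delta)^2(1+4\delta)>1$ for $0<\delta\le1/4$, comparison with (22) shows that $T$ is rejected. ∎

### Proof of Theorem 4

*i)* Choose $\delta$ with $1+4\delta<\liminf\rho_{(a)}/\rho_*$. Let $\mathcal T$ consist of the subsets of $\mathcal I_N$ with at least $as$ elements. For large $n$ they satisfy (20). Moreover $|\mathcal T|\le2^s$ and $n\rho_T^2\ge asn^{1/5}$.

By Lemmas 4 and 5, with high probability $\hat S=\mathcal I_N$ and all these sets are rejected. Then $\hat b<a<q-q/n$ for large $n$, so CSD outputs $\mathcal I_N$.

*ii)* Let $T$ contain the $\lceil as\rceil$ weakest signals, and put $\mathrm{FNP}=1-|\hat{\mathcal I}\cap\mathcal I_N|/s$. Since $|\hat{\mathcal I}\cap T|\ge(a-\mathrm{FNP})s$,

$$\frac{|\hat{\mathcal I}\cap T|}{|\hat{\mathcal I}|\vee1}\ge(a-\mathrm{FNP})_+(1-\mathrm{FDP})\ge a-\mathrm{FNP}-\mathrm{FDP}.$$

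Take expectations and use (18) with $\alpha=1$. ∎

### Proof of Theorem 5

*Upper bound.* Inequality (19) holds whenever $f\nu<\alpha^5$, and validity gives $\mathrm{FDR}\le q$. If $\nu\ge1$, take $\alpha=1$ and $f\uparrow1/\nu$ to obtain $\limsup P\le q(1+\nu)$. If $\nu<1$, take $f=1$ and $\alpha\downarrow\nu^{1/5}$ to obtain $\limsup P\le q(1+\nu^{1/5})$.

*Attainment.* Put $\mu=\max\{\nu,\nu^{1/5}\}$, and let $\mathcal T$ contain all sets satisfying (20). Since $d/n^{3/4}\to\infty$, we have $d=o(n\rho_*^2)$. By Lemmas 4 and 5, with high probability $\hat S=\mathcal I_N$ and every set in $\mathcal T$ is rejected.

On this event, take a set $T$ that is not rejected, and put $f=|T\cap\mathcal I_N|/s$ and $\alpha=1-|T|/d$. Then

$$f\nu\le(1+o(1))(1+4\delta)^2\alpha_T^5.$$

If $\nu\ge1$, use $\alpha_T^5\le\alpha_T$. If $\nu<1$, use $f\nu^{1/5}\le(f\nu)^{1/5}$. In both cases $f\mu\le\alpha+C\delta+o(1)$.

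Since $e/s\to1/\mu$ and $s=o(d)$, formula (7) gives, uniformly over such $T$,

$$b(T)\le\frac{f\mu+1-\alpha}{1+\mu}+o(1)\le\frac{1+C\delta}{1+\mu}+o(1).$$

Thus CSD outputs a set containing $\mathcal I_N$ with probability at least $\min\{1,\,q(1+\mu)/(1+C\delta)\}-o(1)$. ∎

### Proof of Proposition 1

*i)* Apply Lemma 3 with $T=\{j\}$ and $\alpha=1$. With probability $1-o(1)$, uniformly in $j\in\mathcal I_N$, the conditional law of the data also arises from a parameter whose $j$th component is affine. So $j$ is selected with probability at most $p+o(1)$. Average over $j$.

*ii)* Here $\rho_{\mathcal I_N}=O(1)=o(\rho_*)$. Hence (19) holds with $f=1$ and every fixed $\alpha\in(0,1]$, giving $P\le q(1+\alpha)+o(1)$. Let $\alpha\downarrow0$. ∎
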